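# ON THE ROLE OF COMPLETENESS IN THE KLEE–SAINT RAYMOND CHARACTERIZATION OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a normed space, or more generally a metrizable locally convex space, is complete if and only if every weakly lower semicontinuous proper function whose continuous linear perturbations all have exactly one minimizer is convex. In any locally convex space that is not locally complete, such functions approximate, in the sense of epigraphs, every proper function with totally bounded graph. We also construct an inner product space with a Hamel basis that is a weakly closed, totally bounded Chebyshev set. Thus Klee's theorem on weakly closed Chebyshev sets does not extend to all inner product spaces.

**Key words.** convexity, completeness, epi-pointed functions, Chebyshev sets

**AMS subject classifications.** 26B25, 41A65, 46A55, 52A41

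## 1. Introduction.

Klee proved in [9] that a weakly closed subset of a Hilbert space is convex if it is a Chebyshev set, that is, if every point of the space has exactly one nearest point in it. Saint Raymond found the following counterpart for functions.

THEOREM 1 (see [17, Theorem 10]). *Let $f$ be a weakly lower semicontinuous (lsc) proper function on a Banach space $X$. Suppose that $\operatorname{argmin}\{f-x^*\}$ is nonempty for every $x^*\in X^*$, and convex for every $x^*$ in some convex dense subset of $X^*$. Then $f$ is convex.*

Correa, Hantoute, and Pérez-Aros [4] extended this result to all locally convex spaces, with a change in the hypotheses: the existence of minimizers is replaced by the Mackey continuity of the conjugate of $f$. In normed spaces they also show that it suffices to have a finite conjugate and convex sets of $\varepsilon$-minimizers for small $\varepsilon>0$. The related results on unique minimizers assume reflexivity (Volle and Hiriart-Urruty [19]) or compact sublevel sets (Ruf and Schmidt [16]). In complete spaces the change made in [4] costs nothing, by the functional versions of James's theorem in [18] and [13]. This leaves the question of whether Theorem 1, with its original hypotheses, needs completeness.

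James [6] gave an incomplete normed space where attainment does not imply weak compactness; see also [15]. These examples obstruct the proof of Theorem 1 but not its conclusion, since they are convex. Other known effects of incompleteness are the supportless convex sets of Borwein and Tingley [3] and Fonf [5], the latter in every separable incomplete normed space, and the nowhere subdifferentiable convex function of Wachsmuth [20]. There minimizers are missing, whereas a counterexample to Theorem 1 must have one for every perturbation.

In this work we show that Theorem 1 fails in *every* incomplete normed space, even if all minimizers are unique. It therefore characterizes Banach spaces among normed spaces, and likewise Fréchet spaces among metrizable locally convex spaces; see Corollary 11. This follows from our main result, Theorem 9, which excludes approximate convexity as well. If the space is not locally complete, then every proper function with totally bounded graph can be approximated by weakly lsc functions whose linear perturbations all have exactly one minimizer.

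We then turn to Klee's theorem. Nonconvex Chebyshev sets were constructed by Johnson [8] in an incomplete inner product space (see also [7]), and recently by Bardamov and Skvortsov [1] in Hilbert spaces, where they cannot be weakly closed. We know of no earlier weakly closed or totally bounded example in an inner product space. Theorem 15 gives one with both properties, in a suitable dense subspace of $\ell_2$. It is linearly independent and can be placed as close as desired to any nonempty compact set.

## 2. Notation and preliminary results.

Throughout, $X$ is a real Hausdorff locally convex space and $\widehat X$ is its completion. Their common dual $X^*$ carries the Mackey topology $\tau(X^*,X)$. For a proper function $f:X\to\mathbb R\cup\{+\infty\}$ we write $\operatorname{dom}f$, $\operatorname{epi}f$, and $f^*$ for its domain, epigraph, and conjugate. Its *graph* is
$$\operatorname{gph}f:=\{(x,f(x)):x\in\operatorname{dom}f\}.$$
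As in [4], $f$ is *epi-pointed* if $f^*$ is finite and continuous at some point.

DEFINITION 2. *The space $X$ is locally complete if, for every closed, bounded, absolutely convex set $B\subseteq X$, the space $X_B:=\operatorname{span}B$, normed by the gauge of $B$, is complete.*

Every sequentially complete space is locally complete, and a metrizable space is locally complete if and only if it is complete; see [14, section 5.1]. We use the failure of this property through the following standard fact.

LEMMA 3. *If $X$ is not locally complete, there is a sequence $z_n\to0$ in $X$ such that the sum $\sum_{n\ge1}2^{-n}z_n\in\widehat X$ does not belong to $X$.*

*Proof.* Take $B$ as in Definition 2 and a Cauchy sequence $(x_n)$ of $X_B$ with no limit in $X_B$. Passing to a subsequence, assume that $x_{n+1}-x_n\in4^{-n}B$. Then $z_n:=2^n(x_{n+1}-x_n)\in 2^{-n}B$ tends to $0$. If the sum belonged to $X$, then $(x_n)$ would converge in $X$ to some $x$. Since $B$ is closed, we would have $x-x_n\in2\cdot4^{-n}B$ for all $n$. So $x_n\to x$ in $X_B$, a contradiction. ∎

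The next proposition collects the known results needed for the positive part of Corollary 11.

PROPOSITION 4.

(a) ([4, Corollary 11]) *Let $f$ be weakly lsc and epi-pointed, with $\operatorname{dom}f^*=X^*$. If $\operatorname{argmin}\{f-x^*\}$ is convex for all $x^*$ in a convex dense subset of $X^*$, then $f$ is convex.*

(b) ([13]) *If $X$ is complete, $f$ is proper, and $f-x^*$ attains its minimum for every $x^*\in X^*$, then the sublevel sets of $f$ are relatively weakly compact.*

(c) (Krein's theorem, [11, section 24.5]) *If $X$ is complete, the closed absolutely convex hull of a weakly compact set is weakly compact.*

In section 4 we use a classical theorem of Borel.

PROPOSITION 5 (see [2] and [12, Chapter VII]). *If $b_1,\dots,b_k$ are entire functions and $b_i-b_j$ is nonconstant whenever $i\ne j$, then $e^{b_1},\dots,e^{b_k}$ are linearly independent.*

## 3. The characterization of completeness.

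Our plan is to allow several minimizers in $\widehat X$ and to arrange that exactly one of them lies in $X$. We first do this in a model that does not depend on $X$.

Let $E:=\ell_1\times\mathbb R$, with norm $\|(\lambda,c)\|:=\|\lambda\|_1+|c|$ and the weak\* topology given by $\ell_1=c_0^*$. Let $(e_n)$ be the unit vectors of $\ell_1$, let $c_{00}$ be their linear span, and put $\zeta:=(2^{-n})_{n\geq1}$. We consider the disjoint sets
$$E_0:=c_{00}\times\mathbb R,\qquad E_+:=E_0+\{(s\zeta,0):s>0\}.$$
For $y\in c_0$ put $L_y(\lambda,c):=\langle y,\lambda\rangle-c$. If $G\subseteq E$ is nonempty and weak\* compact, we write
$$\varphi_G(y):=\max_GL_y,\qquad M_G(y):=\{g\in G:L_y(g)=\varphi_G(y)\}.$$

DEFINITION 6. *A nonempty weak\* compact set $G\subseteq E$ is selective if, for every $y\in c_0$, exactly one point of $M_G(y)$ lies in $E_0$ and all its other points lie in $E_+$.*

A singleton of $E_0$ is selective, and translations by elements of $E_0$ preserve selectivity. To produce further examples we need an auxiliary set and a curve.

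LEMMA 7.

(a) *There is a weak\* compact set $N\subseteq E$, contained in the ball of radius $4$ about the origin, such that for every $y\in c_0$ the set $M_N(y)$ consists of one point $m_y\in E_0$, and $\varphi_N(y)\ge\|y\|_\infty+1$.*

(b) *There are $\kappa>0$ and a $C^2$ curve $w:[0,1]\to\ell_1$, with $\|w(t)\|_1\le1$ and $\|w''(t)\|_1\le1$ for all $t$, such that*
$$w(0)=\kappa\zeta,\qquad w'(0)=0,\qquad w(t)\in c_{00}\quad\forall t\in(0,1].$$

*Proof.* (a) We use the familiar fact that an $\ell_1$ penalty produces sparse optimizers. Let
$$N:=\{(\mu,d)\in E:\ \|\mu\|_1\le1,\ \ \|\mu\|_1+\|\mu\|_2^2-3\le d\le-1\}.$$
This set is weak\* closed and lies in the ball of radius $4$. It contains the points $(\pm e_n,-1)$, which gives the bound on $\varphi_N$. At a maximizer of $L_y$, the number $d$ takes its least admissible value, and $\mu$ maximizes
$$\sum_n\left(y_n\mu_n-|\mu_n|-\mu_n^2\right)$$
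over the unit ball of $\ell_1$. This function is strictly concave, so $\mu$ is unique. If $|y_n|\le1$ and $\mu_n\ne0$, replacing $\mu_n$ by $0$ would increase the sum. Hence $\mu$ is supported in the finite set $\{n:|y_n|>1\}$.

(b) The function $\chi(s):=(\max\{1-s^2,0\})^3$ is $C^2$, vanishes for $|s|\ge1$, and satisfies $\chi(0)=1$ and $\chi'(0)=0$. Put
$$w(t):=\kappa\sum_n2^{-n}\chi(nt)e_n.$$
Since $\sum n^22^{-n}<\infty$, the series and its first two termwise derivatives converge uniformly in $\ell_1$. All the requirements hold when $\kappa$ is small enough. ∎

The key step is that any point of $E_0$ can be added to a selective set, after a small deformation of that set.

PROPOSITION 8. *Let $G$ be selective, $p\in E_0$, and $\varepsilon>0$. There is a weak\* compact set $G'$ such that $G'\cup\{p\}$ is selective, each point of $G'$ is within $\varepsilon$ of a point of $G$, and each point of $G\cap E_0$ is within $\varepsilon$ of a point of $G'\cap E_0$.*

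*Proof.* By translation we may assume that $p=0$. For $\delta\in(0,1]$ define $\Gamma:[0,1]\times G\times N\to E$ by
$$\Gamma(t,g,m):=(1+\delta t)\left[g+\delta\,(w(t),0)+\delta(2-t^2)\,m\right],$$
and let $G'$ be its range. The map $\Gamma$ is continuous for the weak\* topologies, so $G'$ is weak\* compact. Moreover,
$$\|\Gamma(t,g,m)-g\|\le\delta(\|g\|+18),$$
and $\Gamma(1,g,m)\in E_0$ when $g,m\in E_0$. Since $G$ is bounded and $N$ meets $E_0$, both distance requirements hold for small $\delta$.

Now fix $y\in c_0$ and set
$$q(t):=\langle y,w(t)\rangle+(2-t^2)\varphi_N(y),\qquad \Psi(t):=(1+\delta t)\left(\varphi_G(y)+\delta q(t)\right).$$
We have $L_y(\Gamma(t,g,m))\le\Psi(t)$, with equality if and only if $g\in M_G(y)$ and $m=m_y$. By Lemma 7,
$$q'(0)=0,\qquad q''(t)\le\|y\|_\infty-2\varphi_N(y)<0,$$
and so $q'\le0$ on $[0,1]$. It follows that
$$\Psi''(t)=2\delta^2q'(t)+\delta(1+\delta t)q''(t)<0,\qquad \Psi'(0)=\delta\,\Psi(0).\tag{1}$$
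Thus $\Psi$ has a unique maximizer $t_y\in[0,1]$, and
$$\varphi_{G'}(y)=\Psi(t_y),\qquad M_{G'}(y)=\{\Gamma(t_y,g,m_y):g\in M_G(y)\}.\tag{2}$$
We compare this maximum with $L_y(p)=0$.

If $\Psi(0)>0$, then (1) gives $t_y>0$ and $\Psi(t_y)>0$. Hence $M_{G'\cup\{p\}}(y)=M_{G'}(y)$. Since $w(t_y)\in c_{00}$, (2) shows that this set is a translate of $(1+\delta t_y)M_G(y)$ by an element of $E_0$. So it has exactly one point in $E_0$, and its other points are in $E_+$.

If $\Psi(0)\le0$, then (1) gives $t_y=0$, so $\varphi_{G'}(y)\le0$. Hence $p\in M_{G'\cup\{p\}}(y)$. By (2), any other point of this set has the form
$$g+\delta(\kappa\zeta,0)+2\delta m_y\quad\text{with } g\in M_G(y)\subseteq E_0\cup E_+,$$
and therefore belongs to $E_+$. This proves that $G'\cup\{p\}$ is selective. ∎

We can now transfer the construction to $X$ and obtain the main result.

THEOREM 9. *Suppose that $X$ is not locally complete. Let $h:X\to\mathbb R\cup\{+\infty\}$ be a proper function with totally bounded graph, and let $W$ be a neighborhood of the origin in $X\times\mathbb R$. Then there is a weakly lsc proper function $f$ with totally bounded graph such that*

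(a) *$f-x^*$ has exactly one minimizer for every $x^*\in X^*$;*

(b) *$\operatorname{epi}f\subseteq\operatorname{epi}h+W$ and $\operatorname{epi}h\subseteq\operatorname{epi}f+W$.*

*Proof.* Choose a continuous seminorm $\rho$ on $X\times\mathbb R$ with $\{\rho\le2\}\subseteq W$, and extend it by continuity to $\widehat X\times\mathbb R$. Choose $(x_1,c_1),\dots,(x_k,c_k)\in\operatorname{gph}h$ such that each point of $\operatorname{gph}h$ is within $\rho$-distance $1$ of one of them.

Let $(z_n)$ be given by Lemma 3. Changing finitely many terms does not affect its properties, so we may assume that $z_j=x_j$ for $j\le k$. Define
$$J:E\to\widehat X\times\mathbb R,\qquad J(\lambda,c):=\Big(\sum_n\lambda_nz_n,\ c\Big).$$
There is $\beta>0$ with $\rho(Jg)\le\beta\|g\|$ for all $g\in E$. Since $z_n\to0$, the series converges uniformly on bounded subsets of $E$. Hence $J$ is continuous on such sets, from the weak\* topology to the topology of $\widehat X\times\mathbb R$. The choice of $(z_n)$ gives
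$$J(E_0)\subseteq X\times\mathbb R,\qquad J(E_+)\cap(X\times\mathbb R)=\emptyset.\tag{3}$$

Put $p_j:=(e_j,c_j)$, so that $Jp_j=(x_j,c_j)$. Starting from $\{p_1\}$, we add $p_2,\dots,p_k$ in turn by Proposition 8, each time with $\varepsilon=1/(k\beta)$. We obtain a selective set $G$ such that each point of $G$ is within $1/\beta$ of some $p_j$, and each $p_j$ is within $1/\beta$ of a point of $G\cap E_0$. The set $J(G)$ is compact, and we define
$$f(x):=\inf\{c:(x,c)\in J(G)\},\qquad x\in X,$$
with $\inf\emptyset=+\infty$. The infimum is attained when it is finite. Consequently,
$$\operatorname{gph}f\subseteq J(G),\qquad J(G\cap E_0)\subseteq\operatorname{epi}f.\tag{4}$$
Thus $f$ is proper and its graph is totally bounded. Each sublevel set of $f$ is the intersection of $X$ with a compact, hence weakly closed, subset of $\widehat X$. So $f$ is weakly lsc.

By (4), each point of $\operatorname{gph}f$ is within $\rho$-distance $1$ of a point of $\operatorname{gph}h$, and each point of $\operatorname{gph}h$ is within $\rho$-distance $2$ of a point of $\operatorname{epi}f$. This proves (b).

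To prove (a), fix $x^*\in X^*$ and put $y:=(\langle x^*,z_n\rangle)_n\in c_0$. Whenever $Jg=(x,c)$ we have $L_y(g)=\langle x^*,x\rangle-c$. Hence, for $x\in X$,
$$\langle x^*,x\rangle-f(x)\le\varphi_G(y),$$
with equality if and only if $x$ is the first component of $Jg$ for some $g\in M_G(y)$. By (3) and the selectivity of $G$, there is exactly one such $x$ in $X$. ∎

*Example* 10. Let $X$ be as in Theorem 9, and take $u\in X$ and $u^*\in X^*$ with $\langle u^*,u\rangle=1$. Apply the theorem to the indicator function of $\{0,u\}$, with $W:=\{(x,c):|\langle u^*,x\rangle|<1/4\}$. Then $u^*(\operatorname{dom}f)$ is contained in $(-\frac14,\frac14)\cup(\frac34,\frac54)$ and meets both intervals. So $f$ is not convex, and its domain is not even weakly connected.

The next corollary is the announced characterization. When $X$ is metrizable, its first condition just says that $X$ is complete.

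COROLLARY 11. *Suppose that $X$ or $(X^*,\tau(X^*,X))$ is metrizable. Then the following assertions are equivalent:*

(a) *$X$ is locally complete.*

(b) *A weakly lsc proper function $f$ on $X$ is convex whenever $\operatorname{argmin}\{f-x^*\}$ is nonempty for all $x^*\in X^*$ and convex for all $x^*$ in some convex dense subset of $X^*$.*

(c) *A weakly lsc proper function $f$ on $X$ with totally bounded graph is convex whenever $\operatorname{argmin}\{f-x^*\}$ is a singleton for all $x^*\in X^*$.*

*The implications* (b) $\Rightarrow$ (c) $\Rightarrow$ (a) *hold without metrizability.*

*Proof.* The implication (b) $\Rightarrow$ (c) is clear, and (c) $\Rightarrow$ (a) follows from Example 10. Assume (a), and let $f$ satisfy the hypotheses in (b). Then $f^*$ is finite everywhere. By Proposition 4(a), it suffices to show that $f^*$ is bounded above on a neighborhood of $0$, since it is then continuous at $0$. Both cases use standard arguments.

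Suppose first that $X$ is metrizable, hence complete. Adding a constant, we assume that $f\ge1$. We claim that $S:=\{x/f(x):x\in\operatorname{dom}f\}$ is relatively weakly compact. Given a net $(x_\alpha)$ in $\operatorname{dom}f$, pass to a subnet with $f(x_\alpha)\to l\in[1,+\infty]$. If $l<+\infty$, Proposition 4(b) yields a weakly convergent subnet of $(x_\alpha/f(x_\alpha))$. If $l=+\infty$, the inequalities
$$n\langle x^*,x_\alpha\rangle\le f(x_\alpha)+f^*(nx^*),\qquad n\ge1,\ x^*\in X^*,$$
show that $x_\alpha/f(x_\alpha)\to0$ weakly. This proves the claim. By Proposition 4(c), the polar of $S$ is a Mackey neighborhood of $0$, and $f^*\le0$ on it.

Suppose now that $X^*$ has a countable base $(U_n)$ of absolutely convex neighborhoods of $0$. Their polars $U_n^o$ are closed, absolutely convex, and cover $X$. If $B\subseteq X$ is closed, bounded, and absolutely convex, Baire's theorem in $X_B$ shows that some $U_n^o$ absorbs $B$. Thus all bounded subsets of $X$ are equicontinuous on $X^*$; that is, $X^*$ is barrelled. The set
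$$\{x^*:\max\{f^*(x^*),f^*(-x^*)\}\le f^*(0)+1\}$$
is closed, absolutely convex, and absorbing, so it is a neighborhood of $0$. ∎

The following remark describes what this means for the hypotheses of [4].

*Remark* 12. The nonconvex function of Example 10 has a finite conjugate, and
$$|f^*(x^*)-f^*(y^*)|\le\sup_{x\in\operatorname{dom}f}|\langle x^*-y^*,x\rangle|.$$
So $f^*$ is continuous for uniform convergence on totally bounded sets, and hence for the strong topology. Therefore, in any space that is not locally complete, [4, Theorem 8 and Corollary 11] become false if either topology replaces the Mackey topology in the definition of epi-pointedness. This remains so when existence and uniqueness of all minimizers are added to the hypotheses. Likewise, in no incomplete normed space can the convexity of the sets of $\varepsilon$-minimizers in [4, Corollary 14] be replaced by existence and uniqueness of exact minimizers.

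*Remark* 13. The second case of Corollary 11 covers $X=(Y^*,w^*)$ for any normed space $Y$. The proof shows that $Y$ is barrelled if $X$ is locally complete. Conversely, if $Y$ is barrelled, then closed bounded subsets of $X$ are compact, so $X$ is locally complete. Hence the version of Theorem 1 for weak\* lsc functions on $Y^*$, perturbed by elements of $Y$, holds exactly when $Y$ is barrelled. We do not know whether (a) implies (b) in every locally convex space.

## 4. A weakly closed nonconvex Chebyshev set.

In this section $Z$ is a separable infinite-dimensional Banach space whose norm is strictly convex and Gâteaux differentiable away from $0$; for instance, $Z=\ell_2$. We write $d_H$ for the Hausdorff distance. Given a nonempty compact set $K\subseteq Z$ and $y\in Z$, let $P^-(y)$ and $P^+(y)$ be the sets of points of $K$ nearest to $y$ and farthest from $y$, respectively. For $x\in K$ put
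$$V(x):=\{y\in Z:x\in P^-(y)\cup P^+(y)\}.$$
As before, we will keep exactly one optimizer inside an incomplete space. This time the compact set is built first, and the space is adapted to it.

PROPOSITION 14. *Let $A\subseteq Z$ be nonempty and compact, and let $\varepsilon>0$. There are a linearly independent compact set $K\subseteq Z$ with $d_H(K,A)\le\varepsilon$ and a dense subset $C_0$ of $K$ such that*

(a) *$\operatorname{span}C_0$ is dense in $Z$;*

(b) *$V(x)$ is contained in a line through $x$ for every $x\in K$;*

(c) *$V(x)=\{x\}$ for every $x\in C_0$.*

*Proof.* Let $F$ be the real Hilbert space of entire functions $b(s)=\sum_{n\ge1}a_ns^n/n!$ with real coefficients $(a_n)\in\ell_2$, normed by $\|(a_n)\|_2$. Restriction to $[0,1]$ is a compact operator from $F$ to $C[0,1]$. Hence the map $b\mapsto e^b$ from $F$ to $H:=L^2(0,1)$ is Fréchet differentiable and sends closed balls to compact sets. Its derivative $v\mapsto e^bv$ has dense range, because $F$ contains all polynomials vanishing at $0$ and multiplication by $e^b$ is an isomorphism of $H$. Distinct elements of $F$ have a nonconstant difference, since both vanish at $0$. By Proposition 5 and the identity theorem, the family $(e^b)_{b\in F}$ is linearly independent in $H$.

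Perturbing a finite net of $A$, choose linearly independent $p_1,\dots,p_k\in Z$ with $d_H(\{p_1,\dots,p_k\},A)\le\varepsilon/2$. Fix distinct $b_1,\dots,b_k\in F$.

There is a bounded injective operator $R:H\to Z$ with dense range such that $Re^{b_j}=p_j$ for all $j$. Indeed, let $H'$ and $Z'$ be closed complements of $\operatorname{span}\{e^{b_j}\}$ and $\operatorname{span}\{p_j\}$. If $(u_n)$ is dense in the unit ball of $Z'$, the operator $(a_n)\mapsto\sum2^{-n}a_nu_n$ from $\ell_2$ to $Z'$ has dense range. Its restriction to the orthogonal complement of its kernel is injective and has the same range. That complement is infinite-dimensional, hence isomorphic to $H'$, and this defines $R$ on $H'$.

Put $\Phi(b):=Re^b$. Then the family $(\Phi(b))_{b\in F}$ is linearly independent. Each $\Phi'(b)$ has dense range, so each adjoint $\Phi'(b)^*:Z^*\to F$ is injective. Choose pairwise disjoint closed balls $B_j\subseteq F$ of positive radius, centered at $b_j$, such that $\|\Phi(b)-p_j\|\le\varepsilon/2$ on $B_j$. Define
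$$K:=\bigcup_j\Phi(B_j),\qquad C_0:=\bigcup_j\Phi(\operatorname{int}B_j).$$
Then $K$ is compact and linearly independent, $d_H(K,A)\le\varepsilon$, and $C_0$ is dense in $K$. The closed span of $C_0$ contains the range of $\Phi'(b_1)$, which proves (a).

Now let $x=\Phi(b)$ with $b\in B_j$, and let $y\in V(x)\setminus\{x\}$. Denote by $z^*$ the derivative of the norm at $x-y$, so that $\|z^*\|=1$ and $\langle z^*,x-y\rangle=\|x-y\|$. Let $\gamma:(-1,1)\to B_j$ be a differentiable curve with $\gamma(0)=b$. Since the norm is Lipschitz,
$$\|\Phi(\gamma(t))-y\|=\|x-y\|+t\,\langle\Phi'(b)^*z^*,\gamma'(0)\rangle+o(t).$$
The left-hand side has an extremum at $t=0$. Hence $\Phi'(b)^*z^*$ is orthogonal to $\gamma'(0)$.

If $b\in\operatorname{int}B_j$, this forces $\Phi'(b)^*z^*=0$, contradicting injectivity. This proves (c). If $b$ lies on the boundary of $B_j$, we use great circles through $b$ and get $\Phi'(b)^*z^*\in\mathbb R(b-b_j)$. By injectivity, $x$ determines $z^*$ up to sign. By strict convexity, $z^*$ takes the value $1$ at only one unit vector. So $x$ determines $(x-y)/\|x-y\|$ up to sign, which proves (b). ∎

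We now select points of $K$ only when they are needed. Building a Chebyshev set by successively adding points in new directions goes back to Klee's construction in a nonseparable $\ell_1$ space [10]; here the space grows together with the set.

THEOREM 15. *Let $Z$ be a separable infinite-dimensional Banach space with a strictly convex, Gâteaux differentiable norm. Let $A\subseteq Z$ be nonempty and compact, and let $\varepsilon>0$. Then there are a dense linear subspace $X$ of $Z$ and a Hamel basis $C$ of $X$ such that*

(a) *$C$ is totally bounded and weakly closed in $X$, and $d_H(C,A)\le\varepsilon$;*

(b) *every point of $X$ has exactly one nearest point and exactly one farthest point in $C$.*

*Proof.* Take $K$ and $C_0$ from Proposition 14. We first note that
$$P^-(y)\cap P^+(y)=\emptyset\qquad\forall y\in Z.\tag{5}$$
Otherwise all points of $K$ would be at the same distance from $y$, and Proposition 14(c) would give $C_0=\{y\}$, contradicting Proposition 14(a).

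For each $y\in Z$ and $\sigma\in\{-,+\}$ fix a point $s^\sigma(y)\in P^\sigma(y)$. Define inductively $X_n:=\operatorname{span}C_n$ and
$$C_{n+1}:=C_n\cup\{s^\sigma(y):\ y\in X_n,\ \sigma\in\{-,+\},\ P^\sigma(y)\cap C_n=\emptyset\}.$$
Put $C:=\bigcup_nC_n$ and $X:=\bigcup_nX_n=\operatorname{span}C$. Then $X$ is dense in $Z$. Since $K$ is linearly independent, $C$ is a Hamel basis of $X$ and $C=K\cap X$. As $K$ is compact and $C$ is dense in $K$, assertion (a) follows.

By the same density, the nearest and the farthest points to $y$ in $C$ are the elements of $P^-(y)\cap C$ and $P^+(y)\cap C$. If $y\in X_n$, both sets meet $C_{n+1}$. It remains to prove uniqueness.

Suppose that $x\ne x'$ belong to $P^\sigma(y)\cap C$. Neither lies in $C_0$: if, say, $x\in C_0$, then $y=x$ by Proposition 14(c), and $\|x'-y\|=\|x-y\|=0$. So we may assume that
$$x\in C_{n+1}\setminus C_n,\qquad x'\in C_{l+1}\setminus C_l,\qquad l\le n.$$
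By construction, there are $v\in X_n$, $v'\in X_l$, and signs $\theta,\theta'$ such that
$$x=s^\theta(v),\quad P^\theta(v)\cap C_n=\emptyset,\qquad x'=s^{\theta'}(v'),\quad P^{\theta'}(v')\cap C_l=\emptyset.\tag{6}$$
Linear independence gives $v\ne x$ and $v'\ne x'$. Since $y,v\in V(x)$ and $y,v'\in V(x')$, Proposition 14(b) provides $\alpha,\alpha'\in\mathbb R$ with
$$y=(1-\alpha)v+\alpha x=(1-\alpha')v'+\alpha'x'.$$
The span of $C_n\cup\{x'\}$ contains $v$, $v'$, and $x'$, but not $x$. Hence $\alpha=0$ and $y=v$, and then $\theta=\sigma$ by (5).

Now (6) gives $P^\sigma(y)\cap C_n=\emptyset$. Thus $x'\notin C_n$, which forces $l=n$. We may therefore exchange the roles of $x$ and $x'$ to obtain $y=v'$ and $\theta'=\sigma$. But then $x=s^\sigma(y)=x'$, a contradiction. ∎

*Remark* 16. For $Z=\ell_2$, Theorem 15 gives a weakly closed Chebyshev set in an inner product space that contains no three collinear points. It is disconnected if $A$ consists of two points at distance greater than $2\varepsilon$. Being the intersection of $X$ with a norm-compact set, it is even closed for the topology $w(X,X)$ defined by the inner product. Unlike Theorem 9, this result concerns specially constructed spaces; it makes no claim about an arbitrary incomplete inner product space.
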